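# THE PARALLEL COMPLEXITY OF INCOMPLETE LU FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=I-B$ be a real H-matrix of order $n$ with unit diagonal, and let $\kappa$ be a given bound on $\|(I-|B|)^{-1}\|_\infty$. For every ordering and every sparsity pattern containing the diagonal, we compute and apply the incomplete LU preconditioner of $A$ to accuracy $\varepsilon$ in depth polylogarithmic in $n\kappa/\varepsilon$. The work exceeds the sequential cost by a factor polylogarithmic in the same quantity. The algorithm is randomized and is analyzed in exact arithmetic. It combines Newton's method for the bilinear equations of Chow and Patel with a new solver for row diagonally dominant triangular systems. This solver needs $O(\log(n/\varepsilon))$ cycles, each of linear expected work and $O(\log^3 n)$ expected depth. We also show that the H-matrix condition $\rho(|B|)<1$ is a sharp threshold. With polynomial work allowed, approximating the factors is in NC for all rational H-matrices. For every fixed $\delta>0$, it is P-hard for positive definite matrices with $\rho(|B|)\le1+\delta$.

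**Key words.** incomplete factorization, sparse triangular solve, parallel complexity, H-matrix, randomized algorithm

**AMS subject classifications.** 65F08, 65Y05, 68W20, 68Q17

## 1. Introduction

Chow and Patel [5] set out to parallelize incomplete LU (ILU) factorization without changing the ordering of the matrix. They treated the entries of the factors as the unknowns of a bilinear system and applied fixed-point sweeps to it. They also singled out the subsequent triangular solves as the dominant cost on highly parallel machines. Their work raises a basic question. Can ILU preconditioning be carried out with very short chains of dependent operations and little extra work, whatever the ordering and the pattern?

This paper answers the question for H-matrices, the classical setting in which ILU is guaranteed to exist [18, 19]. Scale the rows of the real matrix $A$ so that $A=I-B$ has unit diagonal. Then $A$ is an H-matrix when $\rho(|B|)<1$. Put

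$$\kappa\ge\|(I-|B|)^{-1}\|_\infty,\qquad \Lambda=\log_2(n\kappa/\varepsilon), \tag{1.1}$$

where $\kappa$ is a given bound and $\varepsilon$ is the desired accuracy. For the five-point Laplacian on a square grid, for example, one can take $\kappa=O(n)$.

Our main result, Theorem 3.8, is a randomized algorithm in exact arithmetic for any ordering and any pattern containing the diagonal. It computes the factors in expected depth $O(\Lambda^4\log^3n)$, with $O(\Lambda^4)$ times the sequential work. Each later application of the preconditioner has expected depth $O(\Lambda\log^3n)$ and uses $O(\Lambda)$ times the sequential work. Its central component is an elementary solver for row diagonally dominant triangular systems. The convergence rate of that solver does not depend on the conditioning or on the number of levels in the dependency graph.

Two further theorems locate the limit of parallelism. If polynomial work is allowed, the factors of every rational H-matrix can be approximated in deterministic polylogarithmic depth, however large $\kappa$ is (Theorem 4.1). If $\rho(|B|)$ may be as large as $1+\delta$, then approximating one pivot to a sufficiently small constant accuracy is P-hard (Theorem 4.2). This holds even for sparse positive definite matrices whose condition number is bounded in terms of $\delta$.

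**Background and related work.** Level scheduling [2] preserves the factorization, but its depth is at least the length of the longest dependency chain, which can be $n$. Reordering shortens the chains and changes the preconditioner, often for the worse [10]. The iteration of [5] has been extended to adaptive patterns [3] and to blocks [16]. A synchronous sweep, however, moves information only a bounded distance in the graph of the pattern. For the one-dimensional Laplacian, a constant increase in the first diagonal entry changes the last pivot by $\Theta(n^{-2})$. Any method made of such sweeps therefore needs $\Omega(n)$ of them to guarantee accuracy $n^{-3}$.

Triangular systems can be solved in depth $O(\log^2n)$ by dense methods [24], at a cost far above the number of nonzeros. The sparse alternatives include Jacobi iteration, approximate inverses, polynomial methods, and reduction multigrid. Dargaville and Pain [9] compare them and note how limited their convergence theory is. For symmetric diagonally dominant systems, Peng and Spielman [21] obtained nearly linear work and polylogarithmic depth. Nonsymmetric diagonally dominant systems can be solved in nearly linear time through Eulerian scaling and graph sparsification [6, 20], with several logarithmic factors. Our triangular solver needs neither device and has linear work per cycle. Those papers also build their own approximate factorizations and do not compute the ILU factors of a prescribed pattern and ordering. To our knowledge, no earlier algorithm for that problem combines polylogarithmic depth with nearly linear work.

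Several ingredients have precedents. Random walk solvers go back to von Neumann and Ulam [13], and their use with residual correction goes back to Halton [15]. Sampled elimination in random order is due to Kyng and Sachdeva [17], and random walks are used to sample Schur complements in [23]. What is new here is a sampling rule that uses triangularity to give a closed second-moment inequality. Our scaling procedure adapts the shift-halving method of [1]. The Newton analysis uses the monotonicity and degree-doubling properties of positive polynomial systems [11, 22], and Appendix B uses a form of an error estimate of Etessami, Stewart, and Yannakakis [12]. Finally, complete LU factorization without pivoting is in NC, because its entries are ratios of minors [4], whereas partial pivoting is P-complete [25]. Theorem 4.2 shows that discarding fill is enough to cause hardness, with no pivoting at all.

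## 2. Parallel algorithm

Throughout, $n\ge2$, and $\|\cdot\|$ is the maximum norm of a vector or the maximum absolute row sum of a matrix. Absolute values, inequalities, and squares of vectors are entrywise. The vector of ones is $\mathbf 1$. In sections 2 and 3, work and depth refer to a concurrent-read PRAM with exact real arithmetic and uniform random numbers.

### 2.1. Newton's method for the ILU equations

Let $S$ be a pattern containing the diagonal, and let $\mathbb R^S$ be the space of matrices supported on $S$. Write $X_S$ for the restriction of $X$ to $S$, $X_L$ for its strictly lower triangular part, and $X_U=X-X_L$. The ILU factors $L=I-X_L$ and $U=I-X_U$ are characterized by $(LU)_S=A_S$, as in [5]. Equivalently,

$$X=B_S+Q(X,X),\qquad Q(X,Y)=(X_LY_U)_S. \tag{2.1}$$

Substitution in row-major order shows that at most one solution has all $x_{jj}\ne1$. We denote it by $X^*$. Note that $\|Q(X,Y)\|\le\|X\|\,\|Y\|$.

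Define $J(X)H=Q(X,H)+Q(H,X)$, so that

$$(J(X)H)_{ij}=\sum_{k<i,\ k\le j}(x_{ik}h_{kj}+h_{ik}x_{kj}).$$

In row-major order, $J(X)$ is lower triangular, and each diagonal entry is either zero or some $x_{jj}$. Newton's map is

$$\mathcal N(X)=X+(I-J(X))^{-1}\bigl(B_S+Q(X,X)-X\bigr). \tag{2.2}$$

Expanding (2.1) about $X$ gives

$$X^*-\mathcal N(X)=(I-J(X))^{-1}Q(X^*-X,X^*-X). \tag{2.3}$$

Thus both constructing and applying the preconditioner reduce to sparse triangular solves.

To measure the cost, let $n_{ik}=\#\{j>k:(i,j)\in S\}$ and

$$W=|S|+\sum_{(i,k)\in S,\ k<i}\min(n_{ik},n_{kk}).$$

To eliminate entry $(i,k)$, conventional ILU scans the remainder of row $i$ or of row $k$. It therefore takes $\Omega(W)$ operations. There are at most $W$ products in (2.1). Binary search and sorting list them in $O(W\log n)$ work and $O(\log^2n)$ depth. In particular, $J(X)$ has $O(W)$ nonzeros.

### 2.2. A randomized cycle for triangular systems

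Consider

$$x=Px+f,\qquad P\ \text{strictly lower triangular of order } n,\qquad\|P\|\le1. \tag{2.4}$$

Add an index $0$, at which all vectors vanish. Set $\pi_{ij}=|p_{ij}|$ and $\pi_{i0}=1-\sum_j|p_{ij}|$. Let $\sigma_{ij}$ be the sign of $p_{ij}$, with $\sigma_{i0}=1$. By *the walk* we mean the Markov chain with transition probabilities $\pi_{ij}$. It decreases strictly until it reaches $0$.

Each row receives an independent *key* $\tau_i$, uniform on $(0,1)$, and $\tau_0=0$. Row $i$ is represented by $k_i=k(\tau_i)$ samples, where

$$k(\tau)=\min\bigl\{10(\ell+1)(\ell+2),\ \lceil10(1+\ln n)\rceil\bigr\},\qquad \ell=\ell(\tau)=\lfloor\log_2(1/\tau)\rfloor .$$

The expected number of samples per row is bounded by a constant, and

$$\int_0^1\frac{\min(n,1/\tau)}{k(\tau)}\,d\tau\le\sum_{\ell\ge0}\frac{\ln2}{10(\ell+1)(\ell+2)}+\frac1{10}\le\frac15. \tag{2.5}$$

A sample is a *link* $(j,\sigma,\beta)$. Its *target* is $j$, and its *value* at a vector $y$ is $\beta+\sigma y_j$.

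**Algorithm 1: One cycle for (2.4).**

```
1  Draw the keys τ_i and set k_i = k(τ_i)
2  parallel for each row i and each a = 1,...,k_i do
3      draw j with probability π_ij and set (σ, β) = (σ_ij, f_i)
4      while τ_j > τ_i do
5          select one of the k_j links of row j uniformly at random
6          wait until that link is finished; call it (j', σ', β')
7          (j, σ, β) = (j', σσ', β + σβ')          [a splice at j]
8      end
9      (j, σ, β) is the a-th finished link of row i
10 end
11 y_0 = 0;  y_i = mean of β + σ y_j over the finished links of row i
```

A finished link points to a smaller index and a smaller key. The sampled system in line 11 is therefore triangular in two orders. The index order will give independence, and the key order will give small depth.

To solve (2.4), start from $x^{(0)}=0$. Apply a cycle, with fresh random choices, to the residual $f-(I-P)x^{(p)}$, and add its output to $x^{(p)}$ to obtain $x^{(p+1)}$.

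### 2.3. Matrix scaling

The triangular matrices that we meet need not be row diagonally dominant. They have the form $I-T$, with $\rho(|T|)<1$ and a known bound $\|(I-|T|)^{-1}\|\le M$, where $M\ge2$. Dividing each row by its diagonal entry gives $I-P$ with $P$ strictly triangular. If $D=I-\operatorname{diag}(|T|)$, then

$$(I-|P|)^{-1}\le(I-|T|)^{-1}D\le(I-|T|)^{-1}.$$

Algorithm 2 finds $v>0$ with $|P|v\le v$. The similarity by $\operatorname{diag}(v)$ then puts the system in the form (2.4). For upper triangular matrices, reverse the indices.

**Algorithm 2: Scaling, with $C=|P|$ and $\theta_q=1-2^{-q}$.**

```
1  v = 1
2  for q = 0,...,⌈log₂(4M)⌉ − 1 do
3      z = 0
4      repeat ⌈log₂(4M²)⌉ times
5          solve (I − θ_q C) z' = 1 + 2^(−q−1) C z to relative error
           1/(16M³), by cycles in the scaling v;  set z = z'
6      v = z
7  end
```

The complete factorization algorithm iterates (2.2) from $X=0$, solving each Newton system by Algorithm 2 followed by cycles. It ends by running Algorithm 2 once on each computed factor. These last two scalings serve for all later applications of the preconditioner.

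## 3. Convergence theory

### 3.1. Convergence and cost of the cycle

Let $\omega_i$ denote the random numbers used in lines 3 and 5 to build the links of row $i$. The $\omega_i$ are independent of each other and of the keys. The links of row $i$ and the number $y_i$ depend only on $(\tau_u,\omega_u)$ for $u\le i$.

Every link has a *path*. It starts as $(i,j)$ in line 3, and each splice appends the path of the selected link. A link of row $i$ is spliced at $j$ exactly when $j\ne i$ lies on its path, $\tau_j>\tau_i$, and every path vertex strictly between $i$ and $j$ has key greater than $\tau_j$.

**LEMMA 3.1.** *Condition on all keys.*

(a) *For $j<i$, the path of a link of row $i$, up to its first vertex that is at most $j$, depends only on $\omega_{j+1},\dots,\omega_i$. So does the event that the link is spliced at $j$.*

(b) *The path of a finished link of row $i$ is distributed as the walk from $i$, stopped at its first vertex with key less than $\tau_i$.*

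*Proof.* Use induction on $i$. Until it reaches a vertex at most $j$, the path is assembled from initial parts of paths of rows strictly between $j$ and $i$, selected by $\omega_i$. This proves (a).

At a splice at $j$, the path so far and the index of the selected link depend only on $\omega_{j+1},\dots,\omega_i$. The links of row $j$ depend only on $\omega_1,\dots,\omega_j$. Given the path so far, the appended piece is therefore a stopped walk from $j$. Its interior keys exceed $\tau_j>\tau_i$. The strong Markov property gives (b). ∎

Define

$$\Gamma=(I-|P|)^{-1},\qquad V(z)=|P|z^2-(Pz)^2,\qquad \Phi(z)=z^2+\Gamma V(z).$$

Here $\Gamma_{vu}$ is the probability that the walk from $v$ visits $u$, and $V(z)_i$ is the variance of $\sigma_{ij}z_j$ when $j$ has law $\pi_{i\cdot}$. Each component of $V$ and $\Phi$ is a positive semidefinite quadratic form, and

$$z^2\le\Phi(z)\le(n+1)\|z\|^2\mathbf 1. \tag{3.1}$$

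**THEOREM 3.2.** *If $x$ solves (2.4) and $y$ is the output of Algorithm 1, then*

$$\mathbb E\,\Phi(y-x)\le\tfrac14\,\Phi(x).$$

*Proof.* Put $\mu=f+Py$ and $r=y-\mu$. Then $y-x=(I-P)^{-1}r$. Let $Z_{i,a}$ be the value at $y$ of the $a$th finished link of row $i$.

*Step 1: the residuals are uncorrelated.* Condition on $\tau_i$ and on the keys and choices of all rows before $i$. This fixes $y_1,\dots,y_{i-1}$ and $\mu_i$. The links of row $i$ are then independent and identically distributed.

The value of a link after line 3 has mean $\mu_i$ and variance $V(y)_i$. A splice at $j$ changes it by $\pm(Z_{j,a}-y_j)$, with $a$ uniform. By line 11, this increment has conditional mean zero. Its conditional mean square is

$$\frac1{k_j}\sum_a(Z_{j,a}-y_j)^2\le\frac1{k_j}\sum_a(Z_{j,a}-\mu_j)^2. \tag{3.2}$$

Thus the value evolves as a martingale, and $r_i$ has conditional mean zero. The $r_i$ are therefore centered and uncorrelated, and $\mathbb Ey=x$.

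*Step 2: variance is charged to paths.* Write $\mathbb E_\tau$ for expectation given all keys, and set

$$s_i=\mathbb E_\tau V(y)_i,\qquad t_i=\mathbb E_\tau(Z_{i,1}-\mu_i)^2.$$

Then $\mathbb E_\tau r_i^2=t_i/k_i$. Let $h_{ij}$ be the probability, given the keys, that a link of row $i$ is spliced at $j$. By Lemma 3.1(a), this event is conditionally independent of (3.2). Orthogonality of martingale increments gives

$$t_i\le s_i+\sum_{j<i}h_{ij}t_j .$$

Let $g_{iu}$ be the probability, given the keys, that $u$ is a nonterminal vertex of the path of a finished link of row $i$. The same independence gives $g_{iu}=\delta_{iu}+\sum_jh_{ij}g_{ju}$. By induction, $t_i\le\sum_ug_{iu}s_u$.

By Lemma 3.1(b), $g_{iu}$ is the total probability of the paths from $i$ to $u$ on which $\tau_i$ is the smallest key. Hence $g_{iu}/k_i$ depends only on $\tau_u,\dots,\tau_i$. But $s_u$ depends only on $\tau_1,\dots,\tau_{u-1}$. Therefore

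$$\mathbb E r_i^2\le\sum_u\mathbb E[g_{iu}/k_i]\ \mathbb EV(y)_u. \tag{3.3}$$

*Step 3: each row receives a small total charge.* A path from $v$ to $i$ followed by a path from $i$ to $u$ is a path from $v$ to $u$ with one marked vertex $i$. Suppose the mark lies $d$ steps before $u$. Averaging over the keys then gives it the weight $\int_0^1(1-\tau)^dk(\tau)^{-1}d\tau$. Summing over $0\le d<n$ and using (2.5), we obtain

$$\sum_i\Gamma_{vi}\,\mathbb E[g_{iu}/k_i]\le\tfrac15\Gamma_{vu}.$$

Together with (3.3) and $\mathbb Ey=x$, this gives

$$\Gamma\,\mathbb Er^2\le\tfrac15\Gamma\,\mathbb EV(y)\le\tfrac15\mathbb E\Phi(y)=\tfrac15\bigl(\Phi(x)+\mathbb E\Phi(y-x)\bigr). \tag{3.4}$$

*Step 4: the inequality closes.* Let $z=(I-P)^{-1}e_i$. Since $z_i=1$ and $Pz=z-e_i$, we have $(Pz)^2=z^2-e_i$. Thus $V(z)=e_i-(I-|P|)z^2$, and $\Phi(z)=\Gamma e_i$. Because the $r_i$ are centered and uncorrelated, it follows that $\mathbb E\Phi(y-x)=\Gamma\,\mathbb Er^2$. Substitution in (3.4) proves the theorem. ∎

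**THEOREM 3.3.** *Algorithm 1 can be implemented with expected work $O(n+\operatorname{nnz}(P))$ and expected depth $O(\log^3n)$.*

The proof is in Appendix A.

**COROLLARY 3.4.** *Let $0<\varepsilon,\delta\le1/2$. For every system (2.4), $O(\log(n/(\varepsilon\delta)))$ cycles produce $\tilde x$ with $\|\tilde x-x\|\le\varepsilon\|x\|$, with probability at least $1-\delta$.*

*Proof.* Theorem 3.2 and (3.1) give $\mathbb E(x^{(p)}_i-x_i)^2\le4^{-p}(n+1)\|x\|^2$. By Markov's inequality, the failure probability is at most $n(n+1)4^{-p}\varepsilon^{-2}$. ∎

Once its random choices are fixed, the solver is linear in $f$. Apply the corollary with $\varepsilon/n$ and $\delta/n$ to each of the solutions $x=e_j$. With probability at least $1-\delta$, a single linear operator then has relative error at most $\varepsilon$ for all right-hand sides.

### 3.2. Convergence of the scaling procedure

**LEMMA 3.5.** *Let $C\ge0$ be strictly triangular of order $n$, with $\|(I-C)^{-1}\|\le M$ and $M\ge2$. Algorithm 2 uses $O(\log^2M\,\log(nM/\delta))$ cycles and, with probability at least $1-\delta$, returns $v$ such that $Cv\le v$ and $\frac12\mathbf 1\le v\le2M\mathbf 1$.*

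*Proof.* We show that stage $q$ begins with

$$\tfrac12\mathbf 1\le v\le2M\mathbf 1,\qquad (I-\theta_qC)v\ge\tfrac12\mathbf 1. \tag{3.5}$$

This holds for $q=0$. The algorithm checks (3.5) at each stage and reports failure if it is violated. Under (3.5), scaling by $v$ puts line 5 in the form (2.4) and changes relative errors by a factor of at most $4M$. Corollary 3.4 and a union bound give the cycle count and the success probability. Assume from now on that all solves succeed.

Let $w=(I-C)^{-1}\mathbf 1$ and $\|z\|_w=\max_i|z_i|/w_i$. Then $\|z\|_w\le\|z\|\le M\|z\|_w$ and $\|C\|_w\le1$. Hence $\|(I-\theta_qC)^{-1}\|_w\le2^q$, and the exact map in line 5 contracts by a factor $1/2$. Its fixed point $z^*=(I-\theta_{q+1}C)^{-1}\mathbf 1$ satisfies $\mathbf 1\le z^*\le w$.

The error $d=\|z-z^*\|_w$ is initially at most 1. While $d\le1$, the exact solution in line 5 has norm at most $2M$, so the next error is at most $d/2+1/(8M^2)$. At the end of the stage, $d\le1/(2M^2)$, and thus $\|z-z^*\|\le1/(2M)$. Since $\|I-\theta_{q+1}C\|\le\|I+C\|\le M$, condition (3.5) holds for $q+1$.

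The final value $\theta$ is at least $1-1/(4M)$. Hence $\theta Cv\le v-\frac12\mathbf 1\le\theta v$. ∎

### 3.3. Global convergence of Newton's method

We repeatedly use the following consequence of the Neumann series. If $C,E\ge0$, $\rho(C)<1$, and $\|(I-C)^{-1}E\|\le1/2$, then $I-C-E$ has a nonnegative inverse, and

$$\rho(C+E)<1,\qquad\|(I-C-E)^{-1}\|\le2\|(I-C)^{-1}\|. \tag{3.6}$$

This also applies to operators on $\mathbb R^S$, with the norm induced by $\|\cdot\|$.

We also use the theorem of Meijerink and van der Vorst [19, Theorem 2.3 and its proof]. If $C\ge0$ and $\rho(C)<1$, then the ILU factors of $I-C$ exist for every $S$, both are nonsingular M-matrices, and $LU-(I-C)\ge0$. Denote the corresponding solution of (2.1) by $X(C)$, and put $\bar X=X(|B|)$.

**LEMMA 3.6.** *For $C\ge0$ with $\rho(C)<1$, the matrices $X(C)$, $L^{-1}$, and $U^{-1}$ lie between $0$ and $(I-C)^{-1}$. Moreover, $X(C)$ is the limit of the iteration $X\leftarrow C_S+Q(X,X)$ started at zero, and so is monotone in $C$. If $I-B$ is an H-matrix satisfying (1.1), then*

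$$\|(I-J(\bar X))^{-1}\|\le K:=4\kappa^2.$$

*Proof.* The cited theorem shows that $X=X(C)$ has nonnegative off-diagonal entries and that $x_{jj}<1$. Equation (2.1) then gives $x_{jj}\ge0$. Also,

$$(I-C)^{-1}-(LU)^{-1}=(LU)^{-1}\bigl(LU-(I-C)\bigr)(I-C)^{-1}\ge0.$$

Since $L^{-1}\ge I+X_L$ and $U^{-1}\ge I+X_U$, the first assertion follows. The iterates from zero increase and are bounded by $X(C)$. By uniqueness, their limit is $X(C)$.

The operator $J(\bar X)$ is nonnegative and triangular, with diagonal entries less than 1. Thus $(I-J(\bar X))^{-1}\ge0$. Take $0\le E\in\mathbb R^S$ with $\|E\|=1/(2\kappa)$, and let $\Delta=X(|B|+E)-\bar X\ge0$. Then $\Delta=E+J(\bar X)\Delta+Q(\Delta,\Delta)$, so

$$0\le(I-J(\bar X))^{-1}E\le\Delta\le(I-|B|-E)^{-1}.$$

By (3.6), the right side has norm at most $2\kappa$. A nonnegative operator attains its norm on a nonnegative argument, which proves the bound. ∎

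**THEOREM 3.7.** *Let $I-B$ be an H-matrix satisfying (1.1). The iterates $X^0=0$, $X^{p+1}=\mathcal N(X^p)$ are well defined and satisfy*

$$|X^p|\le\bar X,\qquad\|X^p-X^*\|\le2\kappa\exp\bigl(-2^p/(3\kappa)\bigr).$$

*Proof.* The corrections $H^p=X^{p+1}-X^p$ satisfy

$$H^0=B_S,\qquad H^p=(I-J(X^p))^{-1}Q(H^{p-1},H^{p-1}). \tag{3.7}$$

Let $1\le t\le1+1/(2\kappa)$ and $C=t|B|$. By (3.6) and Lemma 3.6, $X(C)$ exists and has norm at most $2\kappa$. Mark the Newton iterates and corrections for $C$ with hats. Induction with (2.3) and (3.7) gives $0\le\hat X^p\le X(C)$ and $\hat H^p\ge0$.

We claim that $|H^p|\le t^{-2^p}\hat H^p$. This holds for $p=0$. If it holds for all smaller indices, then $|X^p|\le\hat X^p$. The Neumann series for $(I-J(X^p))^{-1}$ is then dominated by that for $(I-J(\hat X^p))^{-1}$, and (3.7) proves the claim for $p$.

Taking $t=1$ gives $|X^p|\le\bar X$. Taking $t=1+1/(2\kappa)$, for which $\ln t\ge1/(3\kappa)$, gives

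$$\sum_{q\ge p}|H^q|\le e^{-2^p/(3\kappa)}X(C).$$

Thus the iterates converge at the stated rate. Their residuals $Q(H^{p-1},H^{p-1})$ tend to zero, and the limit has $|x_{jj}|<1$. It is therefore $X^*$. ∎

### 3.4. Work and depth of ILU preconditioning

**THEOREM 3.8.** *Let $A=I-B$ be a real H-matrix with unit diagonal, and let $L,U$ be its ILU factors for a pattern $S$ containing the diagonal. Let $\kappa$ satisfying (1.1) and $0<\varepsilon\le1/2$ be given. The following hold in exact arithmetic.*

(a) *In expected work $O(W\Lambda^4)$ and expected depth $O(\Lambda^4\log^3n)$, the algorithm of section 2 computes factors $\tilde L,\tilde U$ supported on $S$, together with their scalings. It succeeds with probability at least $1-\varepsilon$, and then $\|\tilde L-L\|\le\varepsilon$ and $\|\tilde U-U\|\le\varepsilon$.*

(b) *After a successful run of (a), for any $f$, the vector $(LU)^{-1}f$ can be computed to relative error $\varepsilon$ with probability at least $1-\varepsilon$. This takes expected work $O(|S|\Lambda)$ and expected depth $O(\Lambda\log^3n)$.*

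*Proof.* Set $\eta=\varepsilon/(40\kappa^3)$ and $p=\lceil\log_2(3\kappa\ln(4\kappa/\eta))\rceil=O(\Lambda)$. By Theorem 3.7, $\|X^p-X^*\|\le\eta/2$.

We first control inexact steps. Suppose $\|Y-X^q\|\le1/(4K)$. Then $|J(Y)|\le J(\bar X)+J(|Y-X^q|)$, and the last operator has norm at most $1/(2K)$. By (3.6),

$$\rho(|J(Y)|)<1,\qquad\|(I-|J(Y)|)^{-1}\|\le2K. \tag{3.8}$$

The inverses of $I-J(Y)$ and $I-J(X^q)$ therefore differ by at most $4K^2\|Y-X^q\|$. Both $Y$ and $X^q$ lie within $3\kappa$ of $X^*$. Equation (2.3) gives

$$\|\mathcal N(Y)-\mathcal N(X^q)\|\le(36K^2\kappa^2+6K\kappa)\|Y-X^q\|\le10K^3\|Y-X^q\|.$$

Compute each Newton step with absolute error at most $\eta_1=\eta(20K^3)^{-p-1}$. By induction, for $q\le p$, the $q$th computed iterate differs from $X^q$ by at most

$$\eta_1(20K^3)^q\le\min\{\eta/2,\ 1/(4K)\}.$$

The final iterate $\tilde X$ therefore satisfies $\|\tilde X-X^*\|\le\eta$.

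Each Newton system has order $|S|\le n^2$ and $O(W)$ nonzeros. Passing to the maximum norm of the coordinates of $\mathbb R^S$ costs a factor $n$ in (3.8), so section 2.3 applies with $M=2Kn$. Allow each call a failure probability of order $\varepsilon/\Lambda$. Scaling then takes $O(\Lambda^3)$ cycles. The exact correction has norm polynomial in $\kappa$ by (2.3), and $\log(1/\eta_1)=O(\Lambda^2)$, so the solve takes $O(\Lambda^2)$ further cycles. Over all Newton steps, there are $O(\Lambda^4)$ cycles.

Finally, $|X^*|\le\bar X$ and $\eta\le1/(2\kappa)$. Lemma 3.6 and (3.6) bound the inverses of $I-|\tilde X_L|$ and $I-|\tilde X_U|$ by $2\kappa$ in norm. The two factors can thus be scaled in $O(\Lambda^3)$ cycles. Theorem 3.3 now gives (a).

For (b), we have $\|L\|,\|U\|\le2\kappa$, and hence

$$\|(\tilde L\tilde U)^{-1}(LU-\tilde L\tilde U)\|\le4\kappa^2\cdot5\kappa\eta=\varepsilon/2.$$

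So $(\tilde L\tilde U)^{-1}f$ approximates $(LU)^{-1}f$ with relative error at most $\varepsilon/2$. The computed factors have condition numbers $O(\kappa^2)$. It therefore suffices to solve with each to relative error $\varepsilon/\operatorname{poly}(\kappa)$. With the stored scalings, this takes $O(\Lambda)$ cycles. ∎

## 4. The limit of parallelism

We now use the Boolean model, with rational entries written in binary. Recall that NC consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth. In this model $\kappa$ can be exponential in the input length, so the depth in Theorem 3.8 need not be polylogarithmic. A different initial guess removes the dependence on $\kappa$, at the price of more work.

**THEOREM 4.1.** *There is a deterministic NC algorithm that, given a rational H-matrix with unit diagonal, a pattern containing the diagonal, and an integer $b$ in unary, computes every entry of the ILU factors with absolute error at most $2^{-b}$.*

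The proof is in Appendix B. The initial guess is assembled from factorizations that omit only one position each. Its error is at most $n^2$ times the total effect of dropping, and Newton's method converges quickly relative to that effect.

The hypothesis $\rho(|B|)<1$ cannot be relaxed by any fixed amount.

**THEOREM 4.2.** *Fix $\delta>0$. There are distinct positive constants $d_0,d_1$ and a logarithmic-space reduction from the circuit value problem to rational symmetric positive definite matrices $A$ with the following properties.*

1. *The number of nonzeros per row is bounded by an absolute constant.*
2. *The entries belong to a finite set, and the spectral condition number is bounded. The set and the bound depend only on $\delta$.*
3. *With $D=\operatorname{diag}(A)$, we have $\rho(|I-D^{-1}A|)\le1+\delta$.*
4. *ILU(0), the factorization with the pattern of $A$, exists and has positive pivots. Its last pivot is $d_1$ if the circuit outputs 1, and $d_0$ otherwise.*

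The proof is in Appendix C. Unless P = NC, no algorithm of polynomial work and polylogarithmic depth approximates the ILU(0) factors of these matrices to within $|d_1-d_0|/3$. The same holds for incomplete Cholesky, with a different constant. The theorem concerns these particular factors and places no restriction on other preconditioners.

## 5. Conclusions and future work

For real H-matrices with a known polynomial bound on $\kappa$, both phases of ILU preconditioning can be carried out to inverse polynomial accuracy in polylogarithmic expected depth and nearly linear expected work. Neither the ordering nor the pattern has to be changed. Unless P = NC, the value $\rho(|B|)=1$ is the exact threshold for approximating the factors in polylogarithmic depth with polynomial work.

The work bounds assume exact arithmetic, and we have not tested the algorithms numerically. Open problems include (1) a rounding error analysis of the cycle, (2) reducing the factor $\Lambda^4$, most of which comes from repeated scaling, and (3) a deterministic triangular solver with the bounds of section 3.1.

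## Appendix A. Proof of Theorem 3.3

Call the rows with $\ell(\tau_i)=\ell$ *batch* $\ell$. Its expected size is $n2^{-\ell-1}$. Each of its rows has the same number $k^{(\ell)}=O(\min\{(\ell+1)^2,\log n\})$ of links. The largest batch index is at least $t$ with probability at most $n2^{-t}$.

Repeated compaction by prefix sums forms the batches in expected work $O(n)$ and expected depth $O(\log^2n)$. Line 3 is a binary search in the prefix sums of a row. Since $\mathbb Ek_i=O(1)$, its total expected work is $O(n+\operatorname{nnz}(P))$.

The remaining two phases process one batch at a time, in rounds. Completed items are removed by compaction after each round. A round has depth $O(\log n)$.

*Splicing.* Process the batches in increasing order of $\ell$. A selected link belongs to the current batch or an earlier one. In each round, an unfinished link makes one splice if its selected link is finished. Otherwise it keeps its selection and waits.

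Arrange the interior vertices of a path in a binary tree. The root is the vertex of smallest key, and the two subtrees are built recursively from the vertices before and after it. Let $H$ be the height of this tree, counted in vertices. The last splice in a link occurs at the root, one round after the two pieces are available. By induction, a link finishes within $H$ rounds of the start of its batch.

Let $m$ be the number of interior vertices of a finished link of row $i$. By Lemma 3.1(b), $\mathbb E[m+1\mid\tau_i]\le1/\tau_i$. Given $\tau_i$ and the path, the interior keys are independent and uniform on $(\tau_i,1)$. The tree is thus a random binary search tree.

We use the standard exponential height estimate [7, section 12.4]. The numbers $a_m=\mathbb E[2^H\mid m]$ satisfy $a_0=1$ and $a_m\le\frac4m\sum_{j<m}a_j$. Hence $a_m\le\binom{m+3}3\le(m+1)^3$. Jensen's and Markov's inequalities give

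$$\mathbb E[H\mid\tau_i]\le3(\ell+1),\qquad\Pr(H\ge t)\le n^32^{-t}.$$

The expected work of this phase is $O\bigl(\sum_\ell n2^{-\ell}k^{(\ell)}(\ell+1)\bigr)=O(n)$.

*Averaging.* Process the batches in decreasing order of $\ell$. Evaluate a row as soon as the values at all its targets are known. If row $i$ is still waiting after $t$ rounds, there is a chain of $t$ finished links, starting at $i$, whose targets all lie in its batch.

There are $(k^{(\ell)})^t$ choices of link indices for such a chain. Fix one. The proof of Lemma 3.1(b) shows that the concatenated paths follow a single walk from $i$, and that the targets are its successive record-low keys. The walk visits distinct rows, so the keys it meets before absorption are independent and uniform.

In an independent uniform sequence, the ratios of successive record lows are themselves independent and uniform. For the chain to stay in the batch, the product of $t$ such ratios must exceed $1/2$. This has probability at most $(\ln2)^t/t!$. Therefore

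$$\Pr(\text{row } i\text{ waits more than }t\text{ rounds}\mid\tau_i)\le\frac{(k^{(\ell)})^t}{t!}\le2^{-t}\qquad(t\ge6k^{(\ell)}).$$

A row costs $O(k^{(\ell)})$ per round. The expected work of this phase is $O\bigl(\sum_\ell n2^{-\ell}(k^{(\ell)})^2\bigr)=O(n)$.

*Depth.* There are $O(n\log n)$ links. By the tail bounds above and a union bound, the number of batches and the largest number of rounds in a batch both have second moment $O(\log^2n)$. The Cauchy–Schwarz inequality bounds the expected total number of rounds by $O(\log^2n)$. ∎

## Appendix B. Proof of Theorem 4.1

*An expansion in trees.* Consider finite binary trees whose nodes are labeled by matrix positions. An internal node $(i,j)$ has ordered children $(i,k)$ and $(k,j)$, where $k<i$ and $k\le j$. The weight of a tree is the product of the entries of $B$ at its leaves.

Let $R$ be a pattern containing the diagonal. By Lemma 3.6, entry $(i,j)$ of the solution $\bar X^R$ for $|B|$ is the total absolute weight of the trees with root $(i,j)$ and all labels in $R$. The corresponding signed sums converge absolutely and satisfy (2.1). By uniqueness, they form the solution $X^R$ for $B$. Thus the pair

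$$\xi^R=(\xi^R_+,\xi^R_-)=\tfrac12\bigl(\bar X^R+X^R,\ \bar X^R-X^R\bigr)$$

records the total absolute weights of the positive and the negative trees.

Let $\Omega$ be the set of all positions and $m=|\Omega\setminus S|$. If $m=0$, the factorization is complete and is computable in NC from minors [4]. Otherwise, restrict all pairs to the coordinates in $S$, and define

$$\xi=\xi^S,\qquad q=\xi^\Omega,\qquad z=q-\xi,\qquad\zeta=\max_{\phi\notin S}\bigl(q-\xi^{\Omega\setminus\{\phi\}}\bigr).$$

Here $z$ counts the trees containing some omitted position. Each term in the entrywise maximum counts the trees containing one specified position. Consequently,

$$0\le\zeta\le z\le m\zeta. \tag{B.1}$$

Both $q$ and $\zeta$ are computable exactly in NC. To see this, omit only $\phi=(i,j)$. The entries preceding $\phi$ in row-major order agree with those of the complete factors. The product of the incomplete factors therefore equals the original matrix except at $\phi$, where it equals $\sum_{k<\min(i,j)}l_{ik}u_{kj}$, evaluated with the complete factors. So the incomplete factors are the complete factors of a known matrix, and they have nonzero pivots. We compute them in parallel for all $\phi$, for both $I-B$ and $I-|B|$.

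*Newton's method on pairs.* Define

$$\hat Q(y,y')=\bigl(Q(y_+,y'_+)+Q(y_-,y'_-),\ \ Q(y_+,y'_-)+Q(y_-,y'_+)\bigr),$$

and let $\hat J(y)=\hat Q(y,\cdot)+\hat Q(\cdot,y)$. If $\beta$ consists of the positive and negative parts of $B_S$, then

$$\xi=\beta+\hat Q(\xi,\xi),\qquad q\ge\beta+\hat Q(q,q).$$

The inequality holds because restriction to $S$ discards nonnegative terms. Subtracting gives $z\ge\hat J(\xi)z+\hat Q(z,z)$. In sum and difference coordinates, $\hat J(\xi)$ becomes $J(\bar X)\oplus J(X^*)$, so its spectral radius is less than 1.

Suppose that $0\le y\le\xi$ and that $d=\xi-y\le\lambda z$, where $\lambda>0$. Then $(I-\hat J(y))^{-1}\ge0$, and

$$(I-\hat J(y))z\ge\hat Q(z,z)+\hat Q(d,z)+\hat Q(z,d)\ge(\lambda^{-2}+2\lambda^{-1})\,\hat Q(d,d).$$

By the analogue of (2.3), the Newton iterate $y'$ satisfies

$$0\le\xi-y'\le\frac{\lambda^2}{1+2\lambda}\,z. \tag{B.2}$$

This is the estimate related to [12]. By (B.1), the initial guess $y=\max(0,q-m\zeta)$ meets the hypotheses with $\lambda=m$.

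*Rounding.* Fix $0<\gamma\le1/16$. After each step, round every coordinate of $q-y'$ up to an integer multiple of the corresponding coordinate of $\gamma\zeta$. Then replace negative coordinates of $y'$ by zero. Where $\zeta=0$, (B.1) and (B.2) give $y'=q$, and no rounding is needed. The hypotheses then hold again, with

$$\lambda'=\min(\lambda/2,\lambda^2)+\gamma .$$

After $O(\log(m+1))$ steps, $\lambda\le1/4$. From then on, $\lambda'\le\max(2\lambda^2,2\gamma)$. Another $O(\log\log(1/\gamma))$ steps therefore give $0\le\xi-y\le2\gamma q$.

The entries of $q$ have polynomial bit length. A choice $\gamma=2^{-\mathrm{poly}}$ thus makes $y_+-y_-$ accurate to $2^{-b}$. The integer multipliers used in rounding are at most $m(m+1)/\gamma$, so all iterates have polynomial bit length. Each of the logarithmically many steps solves a rational linear system, which is in NC [4]. ∎

## Appendix C. Proof of Theorem 4.2

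If the graph of a symmetric matrix has no triangles, ILU(0) changes no off-diagonal entry of $U$. Its pivots then satisfy

$$u_{ii}=a_{ii}-\sum_{k<i}a_{ik}^2/u_{kk}. \tag{C.1}$$

We reduce from the circuit value problem for NAND circuits of fan-out at most two, which is P-complete [14].

*Step 1: a recurrence that evaluates the circuit.* Consider an ordered network with

$$\phi_v=\alpha_v-\sum_{u<v}w_{vu}/\phi_u,\qquad w_{vu}\ge0. \tag{C.2}$$

Say that node $v$ *holds* $y\in\{0,1,2\}$ if $\phi_v=3-y$. A new node can hold any such $y$ that equals a constant plus a nonnegative combination of earlier values $1/\phi_u$. A bit held by $u$ equals $6/\phi_u-2$, which has this form.

Represent each wire by two nodes, holding its bit $a$ and the complement $\bar a$. The inputs are constants. If $a,b$ are bits and $v$ holds $a+b$, then checking the three possible sums gives

$$ab=3/\phi_v-2+(\bar a+\bar b)/2.$$

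The same identity applies to $a\bar b$. A NAND gate is therefore simulated by four nodes, holding $a+b$, $a+\bar b$, $ab$, and $1-ab=\bar a+a\bar b$. Let the last node hold the output.

The network has bounded degree, and its coefficients lie in a fixed finite set of rationals. Every nonnegative rational is a sum of four rational squares. After replacing each node by four identical copies, we may thus assume that $w_{vu}=\omega_{vu}^2$ with $\omega_{vu}$ rational.

*Step 2: weakening the connections.* Choose rationals $0<s<c<1$ with $c^2+s^2=1$ and $c+s\le1+\delta/2$. Put

$$\gamma=\frac12+\frac{1-c}{4s}\in\Bigl(\frac12,\frac34\Bigr).$$

The sequence $p_1=1$, $p_{j+1}=1-\gamma^2/p_j$ decreases by at least $2\gamma-1$ per step while it is positive. Let $m\ge3$ be the first index with $p_m\le0$. Let $T$ be the tridiagonal matrix of order $m$ with off-diagonal entries $-\gamma$ and diagonal $D_T=\operatorname{diag}(1,\dots,1,1-p_m)$.

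The pivots of $T$ are $p_1,\dots,p_{m-1},0$. Hence $T$ is positive semidefinite and has a positive rational null vector $\psi$. Its adjugate is a positive multiple of $\psi\psi^T$. For $\phi>0$, the matrix $T+\phi e_1e_1^T$ is positive definite. Expanding determinants shows that the reciprocal of its last pivot is

$$\frac{\det T_{1:m-1}+\phi\det T_{2:m-1}}{\phi\det T_{2:m}}=R+\frac{\nu^2}{\phi}, \tag{C.3}$$

where the subscripts select principal submatrices, $\nu=\psi_m/\psi_1$, and $R>0$ is rational.

Take one copy of $T$ for each network node, in network order. Let $t>0$ be a rational to be chosen. For $u<v$, join the last index of copy $u$ to the first index of copy $v$ by the symmetric entry $t\omega_{vu}/\nu$. To the first diagonal entry of copy $v$, add

$$t\alpha_v+R\sum_{u<v}(t\omega_{vu}/\nu)^2.$$

The graph has no triangles. Indeed, an interior path vertex has two nonadjacent neighbors, and every edge between end vertices joins a first vertex to a last one.

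By induction using (C.1)–(C.3), the first pivot in copy $v$ is $1+t\phi_v$. The pivots in that copy are therefore those of $T+t\phi_ve_1e_1^T$, and all are positive. The last pivot of the whole matrix is

$$d_y=\Bigl(R+\frac{\nu^2}{t(3-y)}\Bigr)^{-1},$$

where $y$ is the output bit.

*Step 3: making the matrix positive definite.* We turn each path into a signed ladder, in the manner of [8]. Replace every index by two consecutive indices. Replace the entry $-\gamma$ on the $j$th edge of each path by the block

$$-\gamma\begin{pmatrix}c&(-1)^js\\(-1)^js&c\end{pmatrix},$$

and replace every other entry $a$ by $aI_2$. Call the result $A$. Its graph still has no triangles. Since $c^2+s^2=1$, equation (C.1) shows that each pivot is simply repeated.

Consider $A$ at $t=0$. In sum and difference coordinates, it is a direct sum of copies of

$$T_\pm=(c-s)T+(1-c+s)D_T-2s\gamma M_\pm,$$

where $M_\pm$ are the adjacency matrices of the even and the odd edges of the path. These edge sets are matchings, so $\|M_\pm\|_2\le1$. Since $T\succeq0$ and $D_T\succeq I$,

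$$T_\pm\succeq(1-c+s-2s\gamma)I=\tfrac12(1-c)I .$$

Also at $t=0$, the positive vector $\Psi$ formed from duplicated copies of $\psi$ satisfies $|I-D^{-1}A|\Psi=(c+s)\Psi$.

The network has bounded degree. Thus the terms involving $t$ form a symmetric perturbation of norm $O(t)$, with a constant that depends on $\delta$ but not on the circuit. Fix $t$ so small that

$$A\succeq\tfrac14(1-c)I,\qquad|I-D^{-1}A|\Psi\le(1+\delta)\Psi .$$

Properties 1–4 follow. The construction replaces each gate by a block of fixed size, so it can be carried out in logarithmic space. ∎
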